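\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{How many edges must be noisy? Sharp bounds for stochastic shielding of stationary Gaussian processes on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic shielding simplifies a population of random walkers on a graph, such as ion channels moving among conformational states, by keeping the noise on some edges and discarding it on the rest. We determine how many edges must stay noisy, in the worst case over finite irreducible networks, for the stationary Ornstein--Uhlenbeck approximation with constant rates and one linear measurement. If the retained noise sources may be rescaled, then $O\big((\log 2\kappa+\sqrt\Delta)\log(1/\eps)\big)$ edges reproduce the power spectrum of the measurement with relative error $\eps$ at every frequency. Here $\kappa$ compares the fastest rate with the gap of the symmetrized generator, and $\Delta$ is a measure of local dissipation that vanishes under detailed balance. The number of states does not enter. For small $\eps$ the bound is optimal in $\kappa$, $\Delta$ and $\eps$ simultaneously. If the sources may not be rescaled, then for binary measurements, bounded degree and small $\eps$, the worst-case number of edges needed for relative mean squared error $\eps$ has order $a^2/\eps^2$. Here $a$ is the occupancy of the observed set in units of the least occupied state. This second result rests on a maximal inequality for Markov chains without detailed balance. We also show that, under detailed balance with rates exponential in the voltage, one small set of rescaled edges serves a whole interval of clamp voltages.
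\end{abstract}

\section{Introduction}

A Markov model of an ion channel, a receptor or a calcium release site has a source of randomness for every transition in its state graph. An experiment usually records a single function of the state, such as a conductance. The graph may have millions of edges, and it is natural to ask how many of these sources are needed to account for the recorded signal.

Schmandt and Gal\'an \cite{SG} proposed keeping the noise only on transitions that change the measured value, and called this \emph{stochastic shielding}. Schmidt and Thomas \cite{ST} posed the general problem of finding the best approximation driven by fewer noise sources. In the Ornstein--Uhlenbeck (OU) setting they showed that each neglected edge $k$ adds a fixed amount $R_k$, its \emph{importance}, to the mean squared error. Under hypotheses on eigenvector statistics, they also argued that the rule of \cite{SG} selects the most important edges of a dense random graph. Later work showed that separated time scales can reverse this ranking \cite{SGT}, and carried the method to spiking neurons \cite{PT1,PT2}.

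These results compare the edges of a given network. They do not bound the number of edges that must be kept. To our knowledge, the available general bounds all grow with the network. Merging each pair of opposite transitions into one rescaled source is exact and saves a factor of two \cite{OS}. Spectral sparsification \cite{BSS}, applied to the noise covariance, leaves $O(n/\eps^2)$ rescaled edges on a graph with $n$ nodes.

Here we prove two main results, neither of which involves $n$.

The first, Theorem~\ref{thm:weighted}, concerns \emph{weighted shielding}, in which the retained sources may be rescaled and the aim is to reproduce the law of the signal. Under detailed balance, $O(\log 2\kappa\,\log(1/\eps))$ noisy edges suffice for any graph and any linear measurement, where $\kappa$ is the ratio of the extreme time scales. Without detailed balance there is an additional term, the square root of a measure of dissipation per relaxation time. It can be as large as $\sqrt\kappa$. We prove matching lower bounds for small $\eps$.

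The second, Theorem~\ref{thm:plain}, concerns \emph{plain shielding}, the approximation of \cite{ST} with the error measure used there. Suppose, for example, that the states are equally occupied, the degree is bounded and $a$ states are observed. Then the $O(a^2/\eps^2)$ most important edges carry all but a fraction $\eps$ of the variance, whatever the rates. This order cannot be improved.

We state these results in \S\ref{sec:model} and prove them in \S\ref{sec:weighted} and \S\ref{sec:plain}. In \S\ref{sec:app} we turn to channels with many subunits and with voltage-dependent rates. In \S\ref{sec:discuss} we describe the earlier ideas on which the proofs draw, and the questions left open. As in \cite{ST}, the rates are constant in time throughout.

\section{Model}\label{sec:model}

\subsection{Ornstein--Uhlenbeck Process and Edge Spectra}

A \emph{network} is an irreducible continuous time Markov chain on a finite directed graph $(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ edges. Let $Q$ be its generator and $\pi$ its stationary distribution. An edge $k$ from $x$ to $y$ has rate $\alpha_k$, stoichiometry vector $\zeta_k=e_y-e_x$ and flux $J_k=J_{xy}=\pi_x\alpha_k$. We put $J_{xy}=0$ if there is no such edge. Fix a nonconstant measurement vector $M\in\R^n$ and write
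\[
f=M-\pi(M),\qquad u_t=e^{tQ}M,\qquad \langle g,h\rangle=\sum_x\pi_x\overline{g_x}h_x,\qquad \|g\|^2=\langle g,g\rangle .
\]
The letters $C,c$ denote positive absolute constants, which may change from line to line.

Given weights $w\in[0,\infty)^m$, let $X_w$ be the stationary solution, with coordinates summing to zero, of
\begin{equation}\label{eq:OU}
dX_w=Q^\intercal X_w\,dt+\sum_{k\in\mathcal E}\sqrt{w_kJ_k}\,\zeta_k\,dW_k,\qquad Y_w=M^\intercal X_w,
\end{equation}
where the $W_k$ are independent Brownian motions. The choice $w\equiv1$ is the full process of \cite{ST}, which describes the normalized fluctuations of a large population of independent walkers. We denote its output by $Y$. The number of noisy edges is $|w|_0=\#\{k:w_k>0\}$. The graph and the drift do not depend on $w$.

Solving Equation \eqref{eq:OU} gives
\[
Y_w(t)=\sum_k\sqrt{w_kJ_k}\int_{-\infty}^t\zeta_k^\intercal u_{t-s}\,dW_k(s).
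\]
So $Y_w$ is a centered Gaussian process, and its law is determined by its power spectrum
\begin{equation}\label{eq:spec}
S_w(\omega)=\sum_kw_kS_k(\omega),\qquad S_k(\omega)=J_k\left|\zeta_k^\intercal(i\omega-Q)^{-1}f\right|^2 .
\end{equation}
The inverse is taken on functions of $\pi$-mean zero. Each $S_k$ is even, and we write $S=\sum_kS_k$. The edge importance of \cite{ST} is
\[
R_k=J_k\int_0^\infty(\zeta_k^\intercal u_t)^2\,dt=\frac1{2\pi}\int_\R S_k(\omega)\,d\omega .
\]
Stationarity of $\pi$ gives $\sum_kJ_k(\zeta_k^\intercal g)(\zeta_k^\intercal h)=-\langle g,Qh\rangle-\langle Qg,h\rangle$ for real $g,h$. Taking $g=u_s$, $h=u_{s+t}$ and integrating in $s$ yields
\begin{equation}\label{eq:cov}
\Gamma(t):=E[Y(0)Y(t)]=\langle f,e^{tQ}f\rangle\quad(t\ge0),\qquad \Var Y=\sum_kR_k=\|f\|^2 .
\end{equation}

\subsection{Weighted Shielding}

We use two measures of accuracy. The stronger one is the largest relative error in the spectrum. The weaker one is
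\[
\delta(w)=\frac{\int(\sqrt{S_w}-\sqrt S)^2\,d\omega}{\int S\,d\omega}.
\]
This is the least value of $E[(Y_w(t)-Y(t))^2]/\Var Y$ over jointly stationary couplings (cf.~\cite{GNS}). Indeed, a cross spectrum has modulus at most $\sqrt{SS_w}$, and equality is reached by passing one white noise through the filters $\sqrt S$ and $\sqrt{S_w}$. This coupling is not the one in which both processes share the same $W_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:L1}
\delta(w)\le\frac{\int|S_w-S|}{\int S}\le 2\sqrt{\delta(w)}+\delta(w).
\end{equation}

Define the energy seminorm by $[g]^2=\frac12\sum_kJ_k|\zeta_k^\intercal g|^2=\operatorname{Re}\langle g,-Qg\rangle$, and three rates by
\[
q=\max_x|Q_{xx}|,\qquad
\gamma=\min_{\pi(g)=0,\ g\ne0}\frac{[g]^2}{\|g\|^2},\qquad
\theta=\max_x\frac1{\pi_x}\sum_y\frac{(J_{xy}-J_{yx})^2}{J_{xy}+J_{yx}},
\]
with $0/0=0$. Thus $q$ is the largest exit rate and $\gamma$ is the gap of the symmetrized generator. The rate $\theta$ vanishes exactly under detailed balance. It is at most the largest local entropy production rate, $\max_x\frac1{2\pi_x}\sum_y(J_{xy}-J_{yx})\log(J_{xy}/J_{yx})$. Our dimensionless parameters are
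\[
\kappa=2q/\gamma,\qquad \Delta=\theta/\gamma .
\]
Since $[g]^2\le2q\|g\|^2$ and $\theta\le2q$, we always have $\kappa\ge1$ and $\Delta\le\kappa$.

\begin{theorem}\label{thm:weighted}
There are absolute constants $C,c,\eps_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every network, every nonconstant $M\in\R^n$ and every $0<\eps\le1/2$, there are weights $w$ with
\[
|w|_0\le C\big(\log2\kappa+\sqrt\Delta\big)\log(1/\eps)
\]
such that $\Var Y_w=\Var Y$ and $|S_w(\omega)-S(\omega)|\le\eps S(\omega)$ for all $\omega\in\R$. In particular $\delta(w)\le\eps^2$.
\item[(b)] Let $\kappa_0\ge4$, $0\le\Delta_0\le\kappa_0$ and $0<\eps\le\eps_0$. There is a network with $\kappa\le\kappa_0$ and $\Delta\le\Delta_0$, and a binary measurement $M$, for which every $w$ with $\delta(w)\le\eps$ satisfies
\[
|w|_0\ge c\big(\log\kappa_0+\sqrt{\Delta_0}\big)\log(1/\eps).
\]
\end{enumerate}
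\end{theorem}

The upper bound holds for the stronger measure and the lower bound for the weaker, so the order is sharp for both. Under detailed balance the proof also gives bounds that refer only to the recording.

\begin{corollary}\label{cor:band}
Assume detailed balance and let $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] For $0<\omega_1<\omega_2$ there is $w$ with $|w|_0\le C\log(2\omega_2/\omega_1)\log(1/\eps)$ such that $\Var Y_w=\Var Y$ and $|S_w-S|\le\eps S$ on $[\omega_1,\omega_2]$.
\item[(b)] Let $\kappa_Y=|\Gamma'(0+)|\,\Gamma(0)^{-2}\int_0^\infty\Gamma(t)\,dt$. There is $w$ with $|w|_0\le C\log(\kappa_Y/\eps)\log(1/\eps)$ and $\delta(w)\le\eps$.
\end{enumerate}
\end{corollary}

\subsection{Plain Shielding}

In plain shielding, $w_k=0$ on a set $\mathcal E'$ and $w_k=1$ elsewhere, and $Y_w$ is driven by the same Brownian motions as $Y$. The mean squared error is then $R[\mathcal E']=\sum_{k\in\mathcal E'}R_k$ \cite{ST}.

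No bound in terms of $\kappa$ and $\Delta$ is possible in this case. On the complete graph with equal rates and half the nodes observed, $\kappa<2$ and $\Delta=0$. The $n^2/2$ edges that change $M$ share one spectrum $S_k$, and all other edges have $S_k=0$. Plain shielding must keep nearly all of the former, although a single rescaled edge is exact. The relevant parameter turns out to be the size of the observed set.

\begin{theorem}\label{thm:plain}
Let $M\in\{0,1\}^n$ with $0<\pi(M)\le1/2$, and put $a=\pi(M)/\min_x\pi_x$.
\begin{enumerate}
\item[(a)] For every network and every $0<\eps<1$, the set
\[
\Big\{x:\ \sup_{t\ge0}u_t(x)>\eps/4\Big\}
\]
has at most $608\,a^2/\eps^2$ nodes. Neglecting all edges that do not touch this set gives $R[\mathcal E']\le\eps\Var Y$. Hence, if each node touches at most $d$ edges, it suffices to keep $608\,d\,a^2/\eps^2$ edges.
\item[(b)] For every integer $a\ge1$ and every $0<\eps\le1/50$, there is a network with $d=2$, uniform $\pi$ and $a$ observed nodes on which $R[\mathcal E']\le\eps\Var Y$ requires keeping at least $c\,a^2/\eps^2$ edges.
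\end{enumerate}
\end{theorem}

The condition $\pi(M)\le1/2$ can always be met by exchanging the two labels. Since $u_t(x)$ is the probability that a walker started at $x$ is in an observed state at time $t$, part (a) is a corrected form of the rule in \cite{SG}. One keeps the noise around every state from which the channel has an appreciable chance of being open at some fixed later time.

\subsection{3-State Example}

Consider the chain $1\rightleftharpoons2\rightleftharpoons3$ with unit rates and $M=(0,0,1)^\intercal$, studied in \cite{SG,ST}. Edges 1 and 2 join the hidden states, and edges 3 and 4 touch state 3. Equation \eqref{eq:spec} gives
\[
S_1=S_2=\frac{1}{3(\omega^2+1)(\omega^2+9)},\qquad S_3=S_4=(\omega^2+4)S_1 .
\]
Plain shielding keeps edges 3 and 4. Then $S_w/S=(\omega^2+4)/(\omega^2+5)$, so the largest relative error in the spectrum is $1/5$. Keeping only edge 3, with $w_3=20/9$, gives $8/9\le S_w/S\le10/9$. One rescaled edge thus matches the spectrum better than the two plain ones.

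\section{Analysis of Weighted Shielding}\label{sec:weighted}

\subsection{A Resolvent Estimate}

The upper bound depends on the fact that all the edge spectra vary smoothly with frequency, on a common scale. Because $S(\omega)=2[(i\omega-Q)^{-1}f]^2$, a bound on the \emph{relative} error requires an estimate of the resolvent in the energy seminorm.

\begin{lemma}\label{lem:res}
For $\omega\ge0$ let $r(\omega)=\max\big\{\gamma,\ \omega^2/(3(\omega+\theta))\big\}$, with $r(0)=\gamma$. For every complex function $g$ with $\pi(g)=0$,
\[
[(i\omega-Q)^{-1}g]\le[g]/r(\omega),\qquad [Qg]\le2q[g].
\]
\end{lemma}

The proof is in Appendix \ref{app:res}.

\subsection{Proof of Theorem \ref{thm:weighted}(a)}\label{ssec:upper}

Write $\nabla g=(\sqrt{J_k}\,\zeta_k^\intercal g)_k\in\mathbb C^m$, whose Euclidean norm is $|\nabla g|=\sqrt2\,[g]$. Put $G(\omega)=(i\omega-Q)^{-1}$ and $H(\omega)=\nabla G(\omega)f$, so that $S_k=|H_k|^2$.

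\emph{Step 1: frequency cells.} Start at $0$ and move repeatedly from $\omega_0$ to $\omega_0+r(\omega_0)/4$ until $8q$ is passed. The resulting intervals, together with $[8q,\infty)$, are the \emph{cells}.

Let $\omega_*=\max\{\gamma,\sqrt{\theta\gamma}\}$. At most $5+4\sqrt\Delta$ steps begin in $[0,\omega_*]$. Since $r$ is nondecreasing, at most $13+12\theta/\Omega$ steps begin in $[\Omega,2\Omega]$. Sum over $\Omega=2^j\omega_*\le8q$ and use $\theta/\omega_*\le\sqrt\Delta$. This shows that there are at most $C(\log2\kappa+\sqrt\Delta)$ cells.

\emph{Step 2: expansion on a cell.} On a bounded cell write $\omega=\omega_0+\tau r(\omega_0)/4$ with $0\le\tau\le1$. The Neumann series gives
\[
H(\omega)=\sum_{j\ge0}A_j\tau^j,\qquad A_j=\big(-ir(\omega_0)/4\big)^j\,\nabla G(\omega_0)^{j+1}f .
\]
On the unbounded cell put $\tau=8q/\omega$. There $i\omega H(\omega)=\sum_jA_j\tau^j$ with $A_j=(8qi)^{-j}\nabla Q^jf$. The factor $i\omega$ is common to all edges and does not affect relative errors, so we suppress it. In both cases Lemma \ref{lem:res} gives $|A_j|\le4^{-j}|A_0|$. Hence $S\ge\frac49|A_0|^2$ on the cell.

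Squaring, we obtain $S_k=\sum_{l\ge0}s_{kl}\tau^l$ with real coefficients $s_{kl}=\sum_{j+j'=l}A_j(k)\overline{A_{j'}(k)}$. By Cauchy--Schwarz,
\[
\sum_k|s_{kl}|\le(l+1)4^{-l}|A_0|^2\le2^{-l}|A_0|^2 .
\]
Let $p=\lceil\log_2(9/\eps)\rceil$ and $t_k=\sum_{l\ge p}|s_{kl}|$. Then $\sum_kt_k\le2^{1-p}|A_0|^2$.

\emph{Step 3: choice of edges.} For each cell impose the $p+1$ linear equations
\begin{equation}\label{eq:constraints}
\sum_kw_ks_{kl}=\sum_ks_{kl}\quad(0\le l<p),\qquad \sum_kw_kt_k=\sum_kt_k .
\end{equation}
Impose also the single equation $\sum_kw_kR_k=\sum_kR_k$. This system has the nonnegative solution $w\equiv1$. By Carath\'eodory's theorem for cones, a system of $N$ real linear equations with a nonnegative solution has one with at most $N$ nonzero entries. Such a solution satisfies the stated bound on $|w|_0$.

Its entries may be large, but the last equation in \eqref{eq:constraints} controls the remainder. On each cell,
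\[
|S_w-S|\le\sum_k(w_k+1)t_k=2\sum_kt_k\le2^{2-p}|A_0|^2\le9\cdot2^{-p}S\le\eps S. \tag*{$\square$}
\]

The construction is explicit. The weights are a basic feasible solution of a linear program.

\begin{proof}[Proof of Corollary \ref{cor:band}]
If $\theta=0$, then $r(\omega)\ge\omega/3$, so $C\log(2\omega_2/\omega_1)$ cells cover $[\omega_1,\omega_2]$. Steps 2 and 3 then give (a).

For (b), the spectral theorem gives $\Gamma(t)=\Gamma(0)\int e^{-\lambda t}\,d\mu(\lambda)$ for a probability measure $\mu$ on $(0,\infty)$. Thus $\kappa_Y=\int\lambda\,d\mu\int\lambda^{-1}d\mu\ge1$. The fraction of $\int S$ lying outside $\omega_1\le|\omega|\le\omega_2$ is
\[
\frac2\pi\int\Big(\arctan\frac{\omega_1}\lambda+\arctan\frac\lambda{\omega_2}\Big)d\mu\le\omega_1\int\lambda^{-1}d\mu+\omega_2^{-1}\int\lambda\,d\mu .
\]
Choose $\omega_1,\omega_2$ to make each term on the right equal to $\eps/8$. Then $\omega_2/\omega_1=64\kappa_Y/\eps^2$. Apply (a) with $\eps/4$. Since $\int S_w=\int S$, we have $\int|S_w-S|=2\int(S-S_w)_+\le\eps\int S$. Now use \eqref{eq:L1}.
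\end{proof}

\subsection{Proof of Theorem \ref{thm:weighted}(b)}

We construct networks in which each edge excites only a few relaxation modes, so that a sparse $w$ gives a rational spectrum of low degree. We then choose two such networks whose spectra cross many times. The following lemma, proved in Appendix \ref{app:osc}, supplies the pair.

\begin{lemma}\label{lem:osc}
Let $\phi(\xi)$ be either $1/(\pi\cosh\xi)$ or $1/(\pi(1+\xi^2))$. Let $\nu>0$ and let $I$ be a set of $N$ consecutive integers. There is a unique real vector $(c_j)_{j\in I}$ such that $F(\xi)=\sum_jc_j\phi(\xi-j/\nu)$ satisfies
\[
\int_{(l-1/2)/\nu}^{(l+1/2)/\nu}F(\xi)\,d\xi=(-1)^l\qquad(l\in I).
\]
Moreover $\sum_j|c_j|\le3Ne^{5\nu}$.
\end{lemma}

Set $\nu=\frac1{20}\log(1/\eps)$. Each network below is built from a probability vector $(m_j)_{j\in I}$. It has one component, of stationary mass $m_j$, for each $j$ with $m_j>0$. Besides moving within its component, the walker is \emph{reset} at rate 1 to an independent sample from $\pi$. Resetting adds the symmetric flux $\pi_x\pi_y$ between each pair of nodes. It therefore makes the chain irreducible, gives $\gamma\ge1$, and does not increase $\theta$.

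\emph{First family: two-state gates.} Let $I=\{j:0\le j\le\nu\log(\kappa_0-1)\}$ and $\lambda_j=e^{j/\nu}$. Component $j$ consists of the states $(j,b)$, $b\in\{0,1\}$, and $b$ flips at rate $(\lambda_j-1)/2$. Let $M=b$. Then $\Delta=0$, $\kappa\le\kappa_0$ and $N\ge c\nu\log\kappa_0$.

On component $j$ we have $e^{tQ}f=e^{-\lambda_jt}f$. By \eqref{eq:cov}, with $\omega=e^\xi$ and the first kernel of Lemma \ref{lem:osc},
\begin{equation}\label{eq:mix1}
\frac4\pi\,\omega S(\omega)=\sum_jm_j\,\phi(\xi-j/\nu).
\end{equation}

\emph{Second family: driven rings.} This family is needed only if $\Delta_0\ge16$. Put
\[
\ell=\lfloor\sqrt{\Delta_0}\rfloor,\qquad \rho=\frac1{1-\cos(2\pi/\ell)}\le\frac{\ell^2}8,\qquad I=\{j:|j|\le\nu\ell/16\},
\]
so that $N\ge c\nu\sqrt{\Delta_0}$. Take $m_j=m_{-j}$. Component $j$ has states $(j,s,b)$ with $s\in\mathbb Z/\ell\mathbb Z$ and $b\in\{0,1\}$. The position $s$ steps forward at rate $\alpha_j$ and backward at rate $\beta_j$, where
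\[
\alpha_j+\beta_j=\rho,\qquad(\alpha_j-\beta_j)\sin(2\pi/\ell)=2j/\nu .
\]
Since $\rho\sin(2\pi/\ell)=\cot(\pi/\ell)\ge\ell/4$, we have $|\alpha_j-\beta_j|\le\rho/2$. After each step, $b$ is redrawn to equal 1 with probability $g(s)=\frac12+\frac14\cos(2\pi s/\ell)$, where $s$ is the new position. Under $\pi$ the position is uniform and $b$ has this conditional law. Let $M=b$. Then
\[
\Delta\le\max_j2(\alpha_j-\beta_j)^2/\rho\le\Delta_0,\qquad \kappa\le2(\rho+1)\le\Delta_0\le\kappa_0 .
\]

Splitting $f$ as $(g(s)-\frac12)+(b-g(s))$ gives
\[
e^{tQ}f(j,s,b)=\tfrac14e^{-2t}\cos\big(2\pi s/\ell+2jt/\nu\big)+e^{-(\rho+1)t}\big(b-g(s)\big).
\]
Hence $\Gamma(t)=\frac1{32}\sum_jm_je^{-2t}\cos(2jt/\nu)+\frac7{32}e^{-(\rho+1)t}$. Let $S^0$ be the spectrum of the last term. With $\omega=2\xi$ and the second kernel of Lemma \ref{lem:osc},
\begin{equation}\label{eq:mix2}
\frac{32}\pi\big(S(\omega)-S^0(\omega)\big)=\sum_jm_j\,\phi(\xi-j/\nu).
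\end{equation}

\emph{Sparse weights give low degree.} Suppose that $|w|_0\le K$ and $\delta(w)\le\eps<1$. Then $K\ge1$, because $\delta(0)=1$. The noisy edges touch at most $2K$ components. On those components $e^{tQ}f$ involves at most $4K+1$ exponentials in total. Let $\Psi(\xi)$ be the left side of \eqref{eq:mix1} or \eqref{eq:mix2}, with $S$ replaced by $S_w$. It is a real rational function of $\omega$ of degree at most $8K+2$, with no real poles.

By \eqref{eq:L1}, $\int|S_w-S|\le3\sqrt\eps\int S$. The mixture accounts for all of the variance in the first family and one eighth of it in the second. So in both cases
\begin{equation}\label{eq:close}
\int_\R\Big|\Psi(\xi)-\sum_jm_j\phi(\xi-j/\nu)\Big|\,d\xi\le24\sqrt\eps .
\end{equation}

\emph{Counting zeros.} We claim that each family contains a network that needs $K\ge N/28$. We may assume $N\ge2$. Take $F$ and $(c_j)$ from Lemma \ref{lem:osc}. In the second family $c_j=c_{-j}$, by uniqueness. Since $F$ takes both signs, we can write $c_j=Z^+m_j^+-Z^-m_j^-$, where $m^\pm$ are probability vectors and $Z^++Z^-=\sum_j|c_j|$.

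Suppose that the networks built from $m^+$ and $m^-$ both admit weights with $|w|_0\le K$ and $\delta(w)\le\eps$. Let $\Psi^\pm$ be the corresponding functions. Then $\tilde F=Z^+\Psi^+-Z^-\Psi^-$ has degree at most $16K+4$ in $\omega$. By \eqref{eq:close},
\[
\int|\tilde F-F|\le72N\sqrt\eps\,e^{5\nu}=72N\eps^{1/4}\le N/8,
\]
provided $\eps_0$ is small enough. Therefore, for all but at most $N/8$ indices $l\in I$, the $l$th interval of Lemma \ref{lem:osc} has an interior point where $\tilde F$ has sign $(-1)^l$. At least $3N/4-1$ pairs of consecutive indices both have this property. So $\tilde F$ is not identically zero and has at least $3N/4-1$ zeros. This gives $16K+4\ge3N/4-1$, and hence $K\ge N/28$.

Using the first family if $\Delta_0<16$, and otherwise the family with the larger $N$, completes the proof. \hfill$\square$

\section{Analysis of Plain Shielding}\label{sec:plain}

\subsection{A Maximal Inequality without Detailed Balance}

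In this section we measure mass by $\mu_x=\pi_x/\min_y\pi_y\ge1$, and we put
\[
\mathcal V_\lambda=\Big\{x:\sup_{t\ge0}u_t(x)>\lambda\Big\}.
\]

\begin{proposition}\label{prop:max}
For every network, every $M\ge0$ and every $\lambda>0$,
\[
\mu(\mathcal V_\lambda)\le38\,(a/\lambda)^2,\qquad\text{where } a=\sum_x\mu_xM_x .
\]
\end{proposition}

At any one time at most $a/\lambda$ nodes exceed the level $\lambda$. The proposition bounds the number of nodes that \emph{ever} do. It has no analogue for general discrete time chains, since a cyclic shift carries a unit mass through every node.

The idea is that a few large values must leave gaps between them, and only a limited amount of mass can flow across such gaps. Values close to each other can be exchanged cheaply, so we first pool them into blocks.

\begin{proof}
We have $u_t\ge0$ and $\sum_x\mu_xu_t(x)=a$, so $u_t\le a$. We may therefore assume $a\ge\lambda$. Put
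\[
s_0=2a/\lambda,\qquad D=\lambda^2/(8a),\qquad b(s)=-D(s_0-s)_+\in[-\lambda/4,0]\quad(s\ge0).
\]

\emph{Step 1: flow across a level.} By Jensen's inequality and stationarity, the function $t\mapsto\sum_x\mu_x(u_t(x)-h)_+$ is nonincreasing for every $h\in\R$. If $h$ is not a value of $u_t$, its rate of decrease is
\begin{equation}\label{eq:flow}
F_t(h)=-\sum_{x:\,u_t(x)>h}\mu_x\dot u_t(x)\ge0 .
\end{equation}
Also $\int_0^\infty F_t(h)\,dt\le a$ for almost every $h>0$.

\emph{Step 2: pooling.} Let $z_t$ be the decreasing rearrangement of $u_t$. This is the nonincreasing step function on $(0,\mu(\mathcal V)]$ in which node $x$ occupies an interval of length $\mu_x$. Let $y_t$ be the left derivative of the least concave majorant of $s\mapsto\int_0^s(z_t+b)$. Equivalently \cite{RWD},
\[
y_t(s)=\inf_{s'<s}\ \sup_{s''\ge s}\ \frac1{s''-s'}\int_{s'}^{s''}(z_t+b).
\]
The map from $z_t+b$ to $y_t$ preserves order, commutes with adding constants, and fixes nonincreasing functions. Hence
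\begin{equation}\label{eq:yz}
z_t-\lambda/4\le y_t\le z_t,\qquad \|y_t-y_{t'}\|_\infty\le\|u_t-u_{t'}\|_\infty .
\end{equation}

On each level interval of $z_t$ the function $\int_0^s(z_t+b)$ is convex, so its majorant is affine there. Thus $y_t$ is constant on level intervals, and it assigns a value $y_t(x)$ to each node regardless of how ties are ordered. This value is continuous in $t$. Indeed, for $t'$ near $t$, the interval occupied by $x$ at time $t'$ lies inside its level interval at time $t$, and \eqref{eq:yz} applies.

Call the maximal intervals on which $y_t$ is constant \emph{blocks}, and identify them with sets of nodes. The majorant touches at the ends of each block, so $y_t$ equals the average of $z_t+b$ over the block.

\emph{Step 3: blocks are separated.} Let $s\le s_0$ be a boundary between two blocks. Since the majorant touches at $s$, the average of $z_t+b$ over $(s-1,s)$ is at least $y_t(s-)$. For the same reason $z_t(s+)+b(s)\le y_t(s+)$. Level intervals have length at least 1, so that average equals $z_t(s-)+b(s)-D/2$. Since $y_t(s-)>y_t(s+)$, we conclude that
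\begin{equation}\label{eq:gap}
z_t(s-)-z_t(s+)\ge D/2 .
\end{equation}

\emph{Step 4: the speed of a block.} The function $u_t$ is analytic in $t$. Its ordering and its blocks are determined by the signs of finitely many affine functions of $u_t$. They are therefore locally constant outside a locally finite set of times.

Fix a time outside this set. Call a block $B$ \emph{active} if its value $y_B$ lies in $(\lambda/2,3\lambda/4)$. Let $U$ be the set of nodes that precede an active block $B$. Then
\[
\mu(B)\dot y_B=\sum_{x\in B}\mu_x\dot u_t(x)\le-\sum_{x\in U}\mu_x\dot u_t(x),
\]
by \eqref{eq:flow} applied to the superlevel set $U\cup B$. If $U$ is empty, the right side is zero. Otherwise $u_t>\lambda/2$ on $U$ by \eqref{eq:yz}, so $\mu(U)\le s_0$ and \eqref{eq:gap} applies. With $h_B=\max_Bu_t$, the interval $(h_B,h_B+D/2)$ then contains no value of $u_t$. For every $h$ in this interval, the right side above equals $F_t(h)$.

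These intervals are disjoint for different blocks. By \eqref{eq:yz} they lie in $(\lambda/2,\lambda+D/2)$. Summing over active blocks gives
\[
\sum_x\mu_x\,\big(\dot y_t(x)\big)_+\,\mathbf 1\{\lambda/2<y_t(x)<3\lambda/4\}\le\frac2D\int_{\lambda/2}^{\lambda+D/2}F_t(h)\,dh .
\]
By Step 1, the integral of the right side over all times is at most $a(\lambda/D+1)$.

\emph{Step 5: counting.} The nodes with $M_x>\lambda/2$ have total mass at most $2a/\lambda$. For any other $x\in\mathcal V_\lambda$, \eqref{eq:yz} shows that $y_t(x)$ rises from at most $\lambda/2$ to more than $3\lambda/4$. Such a node contributes at least $\mu_x\lambda/4$ to the time integral of the left side. Hence
\[
\mu(\mathcal V_\lambda)\le\frac{2a}\lambda+\frac{4a}\lambda\Big(\frac{8a}\lambda+1\Big)\le38\,\frac{a^2}{\lambda^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}

Define a convex $C^1$ function by $\Phi(v)=v^2$ for $v\le\lambda$ and $\Phi(v)=2\lambda v-\lambda^2$ for $v>\lambda$. Stationarity gives $\sum_{x,y}J_{xy}\big(\Phi(u_t(y))-\Phi(u_t(x))\big)=0$, and therefore
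\[
-\frac d{dt}\,\pi\big(\Phi(u_t)\big)=\sum_{x,y}J_{xy}\Big\{\Phi(u_t(y))-\Phi(u_t(x))-\Phi'(u_t(x))\big(u_t(y)-u_t(x)\big)\Big\}.
\]
Every term in braces is nonnegative. If $x,y\notin\mathcal V_\lambda$, the term equals $(u_t(y)-u_t(x))^2$ at all times. Let $\mathcal E'$ be the set of edges not touching $\mathcal V_\lambda$. Integrating in $t$ gives
\[
R[\mathcal E']\le\pi(\Phi(M))\le2\lambda\,\pi(M)\le4\lambda\Var Y,
\]
because $\Var Y=\pi(M)(1-\pi(M))$. Take $\lambda=\eps/4$. Proposition \ref{prop:max} gives $|\mathcal V_\lambda|\le\mu(\mathcal V_\lambda)\le608\,a^2/\eps^2$, which proves (a). The example for (b) is a long directed cycle, and the calculation is in Appendix \ref{app:cycle}. \hfill$\square$

\section{Application: Channels under Voltage Clamp}\label{sec:app}

\subsection{Channels and Clusters with Many Subunits}

Consider $N$ coupled two-state subunits that flip one at a time and satisfy detailed balance. The state graph has $2^N$ nodes and $N2^N$ edges. Let all rates lie in $[\alpha,\chi\alpha]$ for a fixed $\chi\ge1$, and let $M$ be any nonconstant function of the configuration.

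Any two states are joined by a path of at most $N$ flips. This gives $\min\pi\ge(2\chi)^{-N}$. Cauchy--Schwarz along such a path gives $\gamma\ge2\alpha\min\pi/N$. Thus $\kappa\le N^2\chi(2\chi)^N$, and Theorem \ref{thm:weighted} shows that $O(N\log(1/\eps))$ noisy edges suffice. If the subunits are independent, as in the Hodgkin--Huxley schemes, then $\gamma\ge2\alpha$ and $\kappa\le N\chi$. The count then falls to $O(\log(2N)\log(1/\eps))$.

For small schemes an exact statement is more useful. The $S_k$ have a common denominator, and their numerators are polynomials in $\omega^2$ of degree at most $n-2$. By Carath\'eodory's theorem, $n-1$ weighted edges reproduce $S$ exactly. At each fixed voltage, 7 of the 20 transitions of the Hodgkin--Huxley sodium channel therefore suffice.

\subsection{One Selection for a Range of Voltages}

The ranking of the sodium channel edges changes with voltage \cite{ST}. One may ask whether a new selection of edges is needed at each voltage. For detailed balanced schemes with exponential rates, it is not.

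\begin{theorem}\label{thm:voltage}
Let $V$ range over a closed interval of length $\Lambda$. Suppose that a network has rates
\[
\alpha_{xy}(V)=\frac{J_{xy}\,e^{z_{xy}V}}{\pi_x\,e^{z_xV}},\qquad J_{xy}=J_{yx},\quad z_{xy}=z_{yx},\quad |z_x|,|z_{xy}|\le z,
\]
and let $\kappa_*$ be the largest value of $\kappa$ on the interval. For every nonconstant $M$ and every $0<\eps\le1/2$, there are weights $w$, independent of $V$, such that
\[
|w|_0\le C(1+z\Lambda)\log^3(\kappa_*/\eps)
\]
and $\delta(w)\le\eps$ at every clamp voltage in the interval.
\end{theorem}

The proof is in Appendix \ref{app:voltage}. We do not claim that the third power of the logarithm is optimal.

\section{Discussion}\label{sec:discuss}

The number of noisy edges needed to describe one stationary signal is controlled by quantities other than the size of the graph. With rescaling, they are the range of time scales and the local dissipation. Without rescaling, they are the degree and the relative size of the observed set.

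\medskip\noindent{\bf The role of detailed balance}\\
In both theorems the hardest networks contain driven cycles. In Theorem \ref{thm:weighted}, at fixed small $\eps$, the worst case rises from order $\log\kappa$ to order $\sqrt\kappa$ when detailed balance is dropped. The reason is that a driven network can have many sharp resonances within one octave. For plain shielding under detailed balance, one can replace Proposition \ref{prop:max} by Stein's inequality $\|\sup_t|e^{tQ}g|\|_{L^p(\pi)}\le C_p\|g\|_{L^p(\pi)}$, valid for $p>1$ \cite{Stein}. The same proof then shows that $O_p(d\,a\,\eps^{-p})$ edges suffice. So the square in Theorem \ref{thm:plain} is also due to irreversibility.

\medskip\noindent{\bf Relation to other methods}\\
Selecting a few terms with positive weights by Carath\'eodory's theorem is the classical route to positive cubature formulas \cite{Tch}, and sparse positive cubature is widely used in model reduction \cite{AKJ}. The product $\log\kappa\,\log(1/\eps)$ is familiar from Zolotarev's theory of rational approximation and its application to low rank matrices \cite{BT}. Bounds on oscillation in terms of thermodynamic driving, in the spirit of Equation \eqref{eq:forms} below, appear for example in \cite{OIK}. What Theorem \ref{thm:weighted} adds is a relative error estimate in the energy seminorm that needs no detailed balance, together with networks showing that the resulting count is optimal.

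In \S\ref{sec:plain}, the use of a convex function of $u_t$ to bound a gradient square function follows Littlewood--Paley theory \cite{Stein}. The pooling is isotonic regression \cite{RWD}. The observation that a few large values must leave a gap, and that exchange across a gap costs energy, is used qualitatively in the study of averaging processes \cite{GV}. Maximal transition probabilities of reversible chains were studied in \cite{NPZ}. We have not found Proposition \ref{prop:max} in the literature.

Our lower bounds concern noise attached to edges. If a source may act on all nodes at once, the innovations representation reproduces a scalar signal exactly with one Brownian motion \cite{LP}, but that source corresponds to no transition of the model. Other reductions select states \cite{FL} or remove edges from the deterministic dynamics \cite{FJZBM}. Shielding leaves the drift intact.

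\medskip\noindent{\bf Scope and open questions}\\
A relative bound on the spectrum is preserved by linear filtering. Theorem \ref{thm:weighted}(a) therefore also controls the voltage noise of a membrane linearized about a stable resting potential, since that noise is a filtered version of $Y_w$ and the filter depends only on the drift.

We have not treated spiking, rare events or small populations. The weights can be large, and the weighted process is designed to be accurate only for the chosen measurement. Our constants are not optimized, so the general bounds are informative mainly for large networks. It would be valuable to know whether a logarithmic bound persists along the time-dependent voltage of an action potential.

\appendix

\section{Proofs and Calculations}

\subsection{Proof of Lemma \ref{lem:res}}\label{app:res}

Write $J_{xy}=J^s_{xy}+J^a_{xy}$ for the symmetric and antisymmetric parts of the flux. Then
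\[
\langle v,-Qg\rangle=\frac12\sum_{x,y}J^s_{xy}\,\overline{(v_y-v_x)}\,(g_y-g_x)-\sum_{x,y}J^a_{xy}\,\overline{v_x}\,(g_y-g_x).
\]
The first term has modulus at most $[v][g]$, and it is real when $v=g$. We have $\sum_y(J^a_{xy})^2/J^s_{xy}\le\theta\pi_x/2$ and $\sum_{x,y}J^s_{xy}|g_y-g_x|^2=2[g]^2$. So Cauchy--Schwarz bounds the second term by $\sqrt\theta\,\|v\|\,[g]$. Hence
\begin{equation}\label{eq:forms}
|\langle v,Qg\rangle|\le\big([v]+\sqrt\theta\,\|v\|\big)[g],\qquad |\operatorname{Im}\langle v,Qv\rangle|\le\sqrt\theta\,\|v\|\,[v].
\end{equation}

Let $u=(i\omega-Q)^{-1}g$. Then $[u]^2=\operatorname{Re}\langle u,g\rangle\le\|u\|\,\|g\|\le[u][g]/\gamma$, so $[u]\le[g]/\gamma$.

Now let $\omega>0$ and put $v=Qu=i\omega u-g$. Then $(i\omega-Q)v=Qg$. Pair this equation with $v$, take real and imaginary parts, and use \eqref{eq:forms}:
\begin{align}
[v]^2&\le\big([v]+\sqrt\theta\,\|v\|\big)[g],\label{eq:re}\\
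\omega\|v\|^2&\le\sqrt\theta\,\|v\|\,[v]+\big([v]+\sqrt\theta\,\|v\|\big)[g].\label{eq:im}
\end{align}
Suppose that $[v]>[g]$, and let $\xi=\|v\|/[v]$. Equation \eqref{eq:im} gives $\omega\xi^2\le2\sqrt\theta\,\xi+1$, so $\xi\le2\sqrt\theta/\omega+1/\sqrt\omega$. Equation \eqref{eq:re} then gives
\[
[v]\le\Big(1+\frac{2\theta}\omega+\sqrt{\frac\theta\omega}\Big)[g]\le\Big(\frac32+\frac{5\theta}{2\omega}\Big)[g].
\]
This bound also holds if $[v]\le[g]$. Thus $\omega[u]\le[v]+[g]\le3(1+\theta/\omega)[g]$, which completes the first assertion.

For the second, Cauchy--Schwarz at each node gives $\|Qg\|^2\le2q[g]^2$. Hence $[Qg]^2\le2q\|Qg\|^2\le4q^2[g]^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:osc}}\label{app:osc}

The Fourier transforms of the two kernels are $\hat\phi(t)=1/\cosh(\pi t/2)$ and $\hat\phi(t)=e^{-|t|}$. Both are positive and decreasing in $|t|$, and both satisfy $\hat\phi(\pi\nu)\ge e^{-5\nu}$.

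The conditions of the lemma read $\sum_jT_{lj}c_j=(-1)^l$, where $T_{lj}$ is the integral of $\phi(\xi-j/\nu)$ over the $l$th interval. By Fourier inversion,
\[
T_{lj}=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(t)\,e^{i(l-j)t}\,dt,\qquad
\sigma(t)=\sum_{h\in\mathbb Z}\hat\phi\big(\nu(t+2\pi h)\big)\frac{(-1)^h\sin(t/2)}{t/2+\pi h}.
\]
The function $\sigma$ is even, so fix $0<t\le\pi$. The terms $h=-1,-2,\dots$ alternate in sign, decrease in modulus and begin with a positive term. Their sum is therefore nonnegative. The terms $h=0,1,\dots$ have the same properties. Among them, the term $h=0$ is at least $\frac2\pi\hat\phi(\pi\nu)$, and the term $h=1$ has at most one third of its modulus. Hence
\[
\sigma(t)\ge\frac4{3\pi}\,e^{-5\nu}\ge\frac13\,e^{-5\nu}.
\]
So $T$ is positive definite with $\|T^{-1}\|\le3e^{5\nu}$. The solution exists and is unique, and $\sum_j|c_j|\le\sqrt N\big(\sum_jc_j^2\big)^{1/2}\le3Ne^{5\nu}$. \hfill$\square$

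\subsection{Proof of Theorem \ref{thm:plain}(b)}\label{app:cycle}

First consider the walk on $\mathbb Z$ that steps from $x$ to $x+1$ at rate 1, and let $M$ be the indicator of $\{0,\dots,a-1\}$. Write $P_t(j)$ for the Poisson probabilities with mean $t$. Then
\[
u_t(x)=\sum_{j=0}^{a-1}P_t(j-x),\qquad u_t(x+1)-u_t(x)=\sum_{j=0}^{a-1}\partial_tP_t(j-x).
\]
Fourier inversion gives $P_t(j)\le Ct^{-1/2}$ and $|\partial_tP_t(j)|\le C/t$. Also $\partial_tP_t(j)$ changes sign at most once. Hence $\int_T^\infty(\partial_tP_t(j))^2dt\le CT^{-3/2}$, and for each edge
\begin{equation}\label{eq:oneedge}
\int_T^\infty\big(u_t(x+1)-u_t(x)\big)^2dt\le C_1a^2T^{-3/2}
\end{equation}
with an absolute constant $C_1$.

Take $T=(a/(50\eps))^2\ge a^2$. By Chebyshev's inequality, $u_T$ has mass at least $3a/4$ on some set of at most $5\sqrt T$ sites. So $\sum_xu_T(x)^2\ge a^2/(9\sqrt T)$. On the other hand, $\sum_xu_t(x)^2\le Ca^2/\sqrt t$ tends to zero. For $T'$ large enough, therefore,
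\begin{equation}\label{eq:alledges}
\sum_x\int_T^{T'}\big(u_t(x+1)-u_t(x)\big)^2dt=\sum_x\big(u_T(x)^2-u_{T'}(x)^2\big)\ge\frac{a^2}{10\sqrt T}.
\end{equation}

On the directed cycle of length $n$, the function $u_t$ is the periodization of the one above. The mass that wraps around tends to zero as $n\to\infty$, uniformly for $t\le T'$. So for large $n$, both \eqref{eq:oneedge} and \eqref{eq:alledges} hold on the cycle over the time interval $[T,T']$, up to a factor of 2. There $J_k=1/n$ and $\Var Y\le a/n$. If only $K\le T/(80C_1)$ edges are kept, then
\[
\frac{R[\mathcal E']}{\Var Y}\ge\frac a{20\sqrt T}-\frac{2C_1Ka}{T^{3/2}}\ge\frac a{40\sqrt T}>\eps .
\]
Thus more than $T/(80C_1)=c\,a^2/\eps^2$ edges are needed. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:voltage}}\label{app:voltage}

We may assume $z>0$. Cover the voltage interval by $C(1+z\Lambda)$ windows of half-width $1/(40z)$, with centers in the interval. For each window we give $C\log^3(\kappa_*/\eps)$ linear equations that are satisfied by $w\equiv1$ and that force $\delta(w)\le\eps$ throughout the window for $w\ge0$. Carath\'eodory's theorem, applied to all these equations together, then proves the result.

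Fix a window. After shifting $V$ and rescaling, its center is $0$ and $\sum_x\pi_x=1$. Below, $\|\cdot\|$, $[\cdot]$, $q$, $\gamma$, $\kappa$ and $v=\Var Y$ refer to $V=0$. We use the unnormalized fluxes $J_ke^{z_kV}$, since a factor common to all edges does not affect $\delta$.

Let $\omega_0>0$. For complex $(\omega,V)$ with $|\omega-\omega_0|\le\omega_0/10$ and $|V|\le1/(10z)$, consider the system
\begin{equation}\label{eq:complex}
i\omega\,\pi_xe^{z_xV}g_x+\sum_yJ_{xy}e^{z_{xy}V}(g_x-g_y)=\pi_xe^{z_xV}\big(M_x-\bar M(V)\big).
\end{equation}
Here $\bar M(V)$ is chosen so that the right sides sum to zero. It is holomorphic, and $\|M-\bar M(V)\|\le C\sqrt v$. For real parameters, \eqref{eq:complex} is the resolvent equation that appears in \eqref{eq:spec}.

Multiply \eqref{eq:complex} by $e^{-i\pi/4}\overline{g_x}$, sum over $x$, and take real parts. The numbers $e^{-i\pi/4}i\omega e^{z_xV}$ and $e^{-i\pi/4}e^{z_{xy}V}$ have arguments in $[-1,1]$. The right side is unchanged when a constant is added to $g$. Hence
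\[
\omega_0\|g\|^2+[g]^2\le C\sqrt v\,\|g-\pi(g)\|\le C\sqrt v\,\min\big\{\|g\|,\ \gamma^{-1/2}[g]\big\}.
\]
The same estimate with zero right side shows that \eqref{eq:complex} has a unique solution, which is holomorphic in $(\omega,V)$. Put $H_k=\sqrt{J_k}\,e^{z_kV/2}\zeta_k^\intercal g$. Using also $[g]^2\le2q\|g\|^2$, we obtain
\[
|H|^2\le Cv\,\beta(\omega_0),\qquad \beta(\omega)=\min\{1/\gamma,\ 1/\omega,\ q/\omega^2\}.
\]

Write $\omega=\omega_0(1+\tau/40)$ and $V=\tau'/(40z)$ with $\tau,\tau'\in[-1,1]$. Cauchy's estimates give
\begin{equation}\label{eq:double}
H=\sum_{j,j'\ge0}A_{jj'}\,\tau^j(\tau')^{j'},\qquad |A_{jj'}|\le C\,4^{-j-j'}\sqrt{v\beta(\omega_0)} .
\end{equation}
By Minkowski's inequality, $\sum_k\sup_VS_k(\omega_0,V)\le Cv\beta(\omega_0)$, where the supremum is over the window.

Let $\eta=c\eps$ with $c$ small, and call $[\eta\gamma,q/\eta]$ the band. Let $t_k^*$ be the integral of $\sup_VS_k(\omega,V)$ over positive $\omega$ outside the band. Then $\sum_kt_k^*\le C\eta v$. Our first equation is $\sum_kw_kt_k^*=\sum_kt_k^*$. It bounds the contribution to $\int|S_w-S|$ from outside the band by $C\eta v$.

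Cover the band by $C\log(\kappa/\eps)$ of the intervals $|\omega-\omega_0|\le\omega_0/40$. On each of them, square \eqref{eq:double} as in \S\ref{ssec:upper}. The absolute values of the coefficients of $\tau^l(\tau')^{l'}$ in the $S_k$ sum over $k$ to at most $C2^{-l-l'}v/\omega_0$. As in \eqref{eq:constraints}, impose $p^2$ equations for the coefficients with $l,l'<p$, and one equation for the absolute sum of the remaining coefficients. Then $|S_w-S|\le C2^{-p}v/\omega_0$ on that interval.

Adding the contributions, we find for every $V$ in the window that
\[
\int|S_w-S|\,d\omega\le Cv\big(\eta+2^{-p}\log(\kappa/\eps)\big),\qquad
\int S\,d\omega=2\pi\sum_x\pi_xe^{z_xV}\big(M_x-\bar M(V)\big)^2\ge v .
\]
Take $p=\lceil C\log(\kappa/\eps)\rceil$ with $C$ large. Then \eqref{eq:L1} gives $\delta(w)\le\eps$ throughout the window. The number of equations is at most $C\log^3(\kappa_*/\eps)$. \hfill$\square$

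\end{document}
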